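# The Price of Recall: Lower Bounds for Amplifying Locality Sensitive Filters in All-Pairs Set Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering algorithms for all-pairs set similarity find each close pair with constant probability. To reduce the miss probability to $\delta$, they are repeated $\log(1/\delta)$ times. Algebraic constructions show that correlating the repetitions can sometimes remove every miss for free. We prove that this is impossible in high dimension. Compared with the best filter of constant recall, every filter that saves half of all comparisons pays a factor $(\log 1/\delta)^{1-\rho-o(1)}$ in communication or work. Here $\rho<1$ is the optimal filtering exponent for random sets, and it tends to $0$ as the sets become sparse. Consequently, filters without false negatives pay a factor polynomial in the set size. We also show that the iterated logarithm in the multi-round version of LSF-Join is necessary, up to a power. The proof builds a missed pair one coordinate at a time, and it assumes nothing about the shape of the filter.

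## 1 Introduction

Large set similarity joins are commonly solved by filtering. Each of the $N$ input sets is copied to some buckets, and two sets are compared only if they share a bucket. LSF-Join, due to Rashtchian, Sharma and Woodruff [17], is a one-round distributed algorithm of this kind. One execution finds a given close pair with probability at least $1/2$, and $O(\log N)$ independent executions find them all. When the close pairs form a perfect matching, $q$ rounds of filtering lower this factor to $O(\log^{(q)}N)$, the $q$-fold iterated logarithm.

We ask whether these factors are necessary. LSF-Join itself gives a reason for doubt. Its buckets are vectors over $GF(2)$, and a set joins the buckets that satisfy one random affine equation per element. With the parameters of [17] at sampling rate $1/2$, a close pair imposes fewer equations than there are unknowns. If we make the equations homogeneous and discard the zero bucket, then every close pair has a common solution, and the expected cost does not increase. This is the idea behind Pagh's CoveringLSH [16]. In this form it needs sets of logarithmic size, but a cleverer design might work in general.

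A lower bound that excludes such designs has to meet three requirements.

1. **Arbitrary Filters.** The buckets may have any shape and any joint distribution.
2. **Multiplicative Loss.** One execution already makes polynomially many copies of each set, so an additive loss of $\log(1/\delta)$ copies says nothing.
3. **Exact Baseline.** The comparison with the best single execution must hold up to constant factors. Knowing its exponent is not enough to detect a logarithm.

### Problem Set-up

Fix a threshold $\tau<1$ and a density $0<\sigma\le 1/2$ with $\sigma<\tau$. There are $M$ dimensions, and each node is a set of $d=\sigma M$ dimensions. Let $\mathcal V$ be the family of all such sets. Two nodes $x,y$ are *close* if their cosine similarity $|x\cap y|/d$ is at least $\tau$. Two random nodes have similarity about $\sigma$.

A *filter* is a random finite list of buckets $A_1,\dots,A_k\subseteq\mathcal V$, chosen independently of the input. Write $Z(x,y)$ for the number of buckets containing both $x$ and $y$. The *miss probability* is the maximum of $\Pr[Z(x,y)=0]$ over close pairs. Let $\mu$ be the uniform measure on $\mathcal V$, let $\mu_i=\mu(A_i)$, and set

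$$R=\mathbf E\sum_i\mu_i,\qquad W=\mathbf E\sum_i\mu_i^2 .$$

On $N$ independent uniform nodes, the expected communication is $NR$ copies and the expected work is $\binom N2W$ comparisons. Our main bound assumes $W\le1/2$. Some such condition is needed, since comparing all pairs never misses.

To define the baseline, let $\pi$ denote the Bernoulli$(\sigma)$ law and its products. Let $\kappa_t$ be the law of two $\pi$-distributed bits that are copies of each other with probability $t$ and independent otherwise. For functions on $\{0,1\}^m$, put

$$\langle f,g\rangle_t=\mathbf E_{(X,Y)\sim\kappa_t^m}\,f(X)g(Y),\qquad \|f\|_t^2=\langle f,f\rangle_t .$$

Similarity $\tau$ corresponds to the correlation $r=(\tau-\sigma)/(1-\sigma)$. The best probability with which a bucket of density $\lambda$ catches a $t$-correlated pair is

$$P_t(\lambda)=\sup\big\{\|f\|_t^2:\ m\ge0,\ f:\{0,1\}^m\to[0,1],\ \mathbf E_\pi f\le\lambda\big\}.$$

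Constant recall takes about $1/P_r(\lambda)$ such buckets. We therefore set

$$R_\lambda=\frac{\lambda}{P_r(\lambda)},\qquad W_\lambda=\frac{\lambda^2}{P_r(\lambda)},$$

and call $\max\{R/R_\lambda,\ W/W_\lambda\}$ the *overhead* of a filter at scale $\lambda\in(0,1]$. The scale selects a point on the tradeoff between communication and work. As $\lambda\to0$ we have $P_r(\lambda)=\lambda^{1+\rho+o(1)}$, where

$$\rho=\ln\frac{1-2\sigma+\sigma\tau}{\tau(1-\sigma)}\Big/\ln\frac{1-\sigma}{\sigma}\ \in(0,1).$$

For $\sigma=1/2$ this is read as its limit $(1-\tau)/\tau$.

Throughout, $\ell=\ln(e/\lambda)$, and $\varepsilon\in(0,1-\rho)$ is an arbitrary constant. The letters $c,C$ denote positive constants that depend only on fixed parameters such as $\sigma,\tau,\varepsilon$.

### Our Contributions

Suppose $d\ge C\ell^2$. For constant miss probability, the optimal overhead is $\Theta(1)$. For miss probability $\delta$, repetition gives overhead $O(\min\{\ln(1/\delta),d\})$. Our main result, Theorem 3, is that every filter with $W\le 1/2$ has overhead

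$$\Omega\Big(\min\{\ln(1/\delta),\ d/\ell^2\}^{\,1-\rho-\varepsilon}\Big).$$

For $\sigma=10^{-3}$, the exponent $1-\rho$ is about $0.90$ at $\tau=0.5$ and about $0.67$ at $\tau=0.1$. For every fixed $\tau$ it tends to $1$ as $\sigma\to0$. Thus no power of $\ln(1/\delta)$ below the first can be achieved for all densities. For a fixed density, we do not close the gap between $1-\rho$ and $1$.

Two further results follow.

- **No false negatives.** For $d\le N$, a filter that never misses has communication plus work at least $N^{1+\rho-o(1)}d^{1-\rho}$. A filter with miss probability $N^{-3}$ needs only $N^{1+\rho+o(1)}$ (Theorem 4).
- **Matchings.** For fixed $q$, finding a perfect matching by $q$ rounds of filtering needs overhead $\Omega((\ln^{(q)}N)^{1-\rho-\varepsilon})$. Constant overhead needs $(1-o(1))\log^*N$ rounds (Theorem 5).

### Related Work

Lower bounds for locality sensitive hashing and filtering [2, 3, 6, 12, 14] control the expected number of collisions of a close pair. They determine optimal exponents, and Ahle and Knudsen [2] treat sets of any constant density. Such arguments do not distinguish recall $1/2$ from recall $1$. Beame and Rashtchian [4] study one-round joins as edge coverings. Their upper bound contains the repetition factor, but their lower bound does not diverge as the recall approaches one. To our knowledge, no multiplicative loss that grows with $1/\delta$ was known for general filters.

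Pagh [16], Ahle [1] and Wei [19] construct filters without false negatives. The latter two match the Monte Carlo exponents, with a polynomial factor in the dimension. Wei's lower bound for these filters is a reduction to the Monte Carlo case. Theorem 4 separates the two cases in the number of copies and comparisons.

Losses due to small or one-sided error are known for the size of sketches [7, 9]. Treating a node's list of buckets as a sketch gives only an additive loss here. For monotone buckets under a product distribution, Harris's inequality [8] gives a multiplicative loss, but even hash tables are not monotone. Sağlam and Tardos [18] prove an iterated-logarithm tradeoff for a different problem, sparse set disjointness.

Our proof borrows three ideas: Marton's coordinate-by-coordinate coupling [11], the practice in discrepancy theory of acting on a constraint only when it becomes dangerous (as in [10]), and the log-convexity of noise stability [14].

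## 2 The Decoupling Procedure

To show that a miss is not too unlikely, we change the distribution of a correlated pair until a miss has constant probability, and we bound the relative entropy of the change. This suffices because, for any distributions $\nu,\nu_0$ and any event $E$, data processing gives

$$\nu(E)\,\ln\frac1{\nu_0(E)}\ \le\ \mathrm{KL}(\nu\,\|\,\nu_0)+\ln2. \tag{1}$$

### 2.1 Correlated Bits

In the Fourier basis of $\pi$ we have $\langle f,g\rangle_t=\sum_I t^{|I|}\hat f(I)\hat g(I)$. Hence $\|\cdot\|_t$ is a norm for $t>0$, and it is nondecreasing in $t$. It is also monotone on nonnegative functions. With $\omega=(1-\sigma)/\sigma$, define

$$\rho(t)=\frac{1}{\ln\omega}\ln\frac{\omega+t}{1+\omega t},\qquad \theta(t)=\frac{1+\rho(t)}2 .$$

For $\sigma=1/2$, take $\rho(t)=(1-t)/(1+t)$. The function $\rho(t)$ is smooth and decreases strictly from $1$ to $0$ on $[0,1]$, and $\rho(r)=\rho$. We use the sharp hypercontractive inequality of Bonami [5] and Oleszkiewicz [15]; see also [13, Chapter 10].

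**Fact 1.** *Let $0<t<1$ and $\theta=\theta(t)$. Every $f:\{0,1\}^m\to[0,\infty)$ satisfies $\|f^\theta\|_t\le(\mathbf E_\pi f)^\theta$. For each $\theta\in(\theta(t),1)$, the inequality fails for some $f$ with $m=1$.*

The relation $\theta=\theta(t)$ is usually written as $t=\sinh((1-\theta)\ln\omega)/\sinh(\theta\ln\omega)$.

### 2.2 Constructing the Pair

In this section we fix $t\in(0,1)$, put $\theta=\theta(t)$, and allow arbitrary rectangles $A_i\times B_i$ in $\{0,1\}^m\times\{0,1\}^m$. Let $w_i=\pi(A_i)\pi(B_i)$, and let $Z(x,y)$ count the rectangles that contain $(x,y)$.

Two players, Alice and Bob, generate strings $X$ and $Y$. They are guided by public independent pairs $(U_j,V_j)\sim\kappa_t$, revealed one at a time, and they have independent private coins. Alice keeps a set $\mathcal X$ of candidates for $X$, initially the whole cube. She shrinks it by two operations.

- **Ask $A$.** With probability $\pi(A\mid\mathcal X)$, replace $\mathcal X$ by $\mathcal X\cap A$. Otherwise replace it by $\mathcal X\setminus A$.
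- **Fix $j$.** Let $p_j$ be the law of coordinate $j$ under $\pi(\cdot\mid\mathcal X)$. Obtain $X_j$ from $U_j$ by the maximal coupling of $\pi$ and $p_j$. Thus $X_j\sim p_j$, and $X_j\ne U_j$ with probability $|p_j(1)-\sigma|$. Keep the candidates whose $j$th bit is $X_j$.

Bob treats his set $\mathcal Y$ in the same way, using $V_j$ and laws $p_j'$. Both operations use fresh private coins.

If nobody asks anything, then $(X,Y)=(U,V)$. Asking $A_i$ makes the event $X\in A_i$ conditionally independent of $Y$, at a cost equal to the entropy of the answer. The naive strategy asks about every bucket at the start. Its cost is roughly the number of buckets containing $X$, so it gives only an additive bound. We instead wait until a rectangle becomes dangerous, as measured by a threshold $\eta\in(0,1]$. Let $\mathcal F_j$ be generated by the first $j$ public pairs.

> **Algorithm 1: Lazy Decoupling**
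>
> For steps $j=0,1,\dots,m$:
> 1. If $j\ge1$, reveal $(U_j,V_j)$, and let both players fix $j$.
> 2. For each $i$, put $a_{ij}=\mathbf E[\pi(A_i\mid\mathcal X)\mid\mathcal F_j]$ and $b_{ij}=\mathbf E[\pi(B_i\mid\mathcal Y)\mid\mathcal F_j]$.
> 3. Go in order through the unflagged $i$ with $a_{ij}b_{ij}\ge\eta$, and flag them. If $a_{ij}\le b_{ij}$, Alice asks $A_i$. Otherwise Bob asks $B_i$.
>
> Output the remaining candidates $X$ and $Y$.

Let $\nu$ be the law of $(X,Y)$. Let $T_i$ be the step at which $i$ is flagged, or $m$ if it is never flagged. This is a stopping time for $(\mathcal F_j)$. Write $a_i=a_{iT_i}$ and $b_i=b_{iT_i}$. The *history* at a given moment means all public pairs and private outcomes so far.

Line 2 averages over the private coins, so the questions asked through step $j$ depend only on $\mathcal F_j$. Each player's set is then a function of $\mathcal F_j$ and that player's own coins. In particular, *the two sets at the end of step $j$ are independent given $\mathcal F_j$.*

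### 2.3 Analyzing the Procedure

**Lemma 1.** *Both marginals of $\nu$ equal $\pi$, and $\nu(A_i\times B_i)=\mathbf E[a_ib_i]$.*

*Proof.* Given the history, each operation splits $\mathcal X$ in two and selects a part with its conditional $\pi$-probability. So $\pi(\cdot\mid\mathcal X)$ is a martingale that ends at the point mass on $X$. At every moment, the law of $X$ given the history is therefore $\pi(\cdot\mid\mathcal X)$. The same holds for $Y$, which proves the first claim.

On the event $T_i=j$, the history at the end of step $j$ determines at least one of the events $X\in A_i$ and $Y\in B_i$. The conditional probability of both is then $\pi(A_i\mid\mathcal X)\,\pi(B_i\mid\mathcal Y)$. Given $\mathcal F_j$, these two factors are independent. Their means are $a_{ij}$ and $b_{ij}$, because asking preserves means. Summing over $j$ proves the second claim. ∎

**Lemma 2.** $\ \mathbf E_\nu Z\le\sum_iw_i+\sigma^{-2}\eta^{1-\theta}\sum_iw_i^\theta$.

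*Proof.* Condition on $\mathcal F_j$. The next public pair is independent of the history, and Alice does not use $V_{j+1}$ when she fixes $j+1$. Hence $a_{i,j+1}=\phi(U_{j+1})$ for a function $\phi\ge0$ with mean $a_{ij}$. Likewise $b_{i,j+1}=\psi(V_{j+1})$, where $\psi\ge0$ has mean $b_{ij}$. Cauchy–Schwarz and Fact 1 give

$$\mathbf E\big[(a_{i,j+1}b_{i,j+1})^\theta\mid\mathcal F_j\big]=\langle\phi^\theta,\psi^\theta\rangle_t\le(a_{ij}b_{ij})^\theta .$$

By optional stopping, $\mathbf E(a_ib_i)^\theta\le w_i^\theta$.

If $w_i\ge\eta$, then $T_i=0$ and $a_ib_i=w_i$. Otherwise, note that $\phi\le a_{ij}/\sigma$ and $\psi\le b_{ij}/\sigma$, so the product grows by a factor of at most $\sigma^{-2}$ per step. Thus $a_ib_i\le\eta/\sigma^2$, and $\mathbf E[a_ib_i]\le(\eta/\sigma^2)^{1-\theta}w_i^\theta$. Now apply Lemma 1. ∎

**Lemma 3.** $\ \mathrm{KL}(\nu\,\|\,\kappa_t^m)\le\dfrac{4}{(1-t)\sigma^2}\cdot\dfrac{\ln(e/\eta)}{\sqrt\eta}\cdot\mathbf E_\nu Z$.

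*Proof.* Let $\nu_j$ be the law of $(X_j,Y_j)$ given the history before step $j$. Its total variation distance from $\kappa_t$ is at most $|p_j(1)-\sigma|+|p_j'(1)-\sigma|$. Every atom of $\kappa_t$ has mass at least $(1-t)\sigma^2$. Bounding relative entropy by the $\chi^2$-divergence and then using Pinsker's inequality, we get

$$\mathrm{KL}(\nu_j\|\kappa_t)\le\frac4{(1-t)\sigma^2}\big(\mathrm{KL}(p_j\|\pi)+\mathrm{KL}(p_j'\|\pi)\big).$$

By the chain rule and convexity, $\mathrm{KL}(\nu\|\kappa_t^m)\le\sum_j\mathbf E\,\mathrm{KL}(\nu_j\|\kappa_t)$.

Each operation multiplies $\pi(\mathcal X)$ by the conditional probability of its outcome. The final set is $\{X\}$, so

$$\prod_j\pi(X_j)=\prod_jp_j(X_j)\cdot\prod_{\text{Alice's questions}}\Pr[\text{the answer obtained}\mid\text{history}].$$

Take logarithms and expectations. It follows that $\sum_j\mathbf E\,\mathrm{KL}(p_j\|\pi)$ is the expected sum of $h(\pi(A_i\mid\mathcal X))$ over Alice's questions. Here $h$ is the binary entropy in nats, and $\mathcal X$ is her set just before the question.

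Whether she asks $A_i$ at step $j$ is determined by $\mathcal F_j$. Given $\mathcal F_j$, the argument of $h$ has mean $a_{ij}$, so concavity bounds the term by $h(a_{ij})$. When she asks, we have $a_i\le b_i\le 1$ and $a_ib_i\ge\eta$. Hence $a_i\ge\eta$ and $b_i\ge\sqrt\eta$, and

$$h(a_i)\le a_i\ln(e/a_i)\le\frac{\ln(e/\eta)}{\sqrt\eta}\,a_ib_i .$$

The same bound holds for Bob's questions. Each $i$ causes at most one question, and $\sum_i\mathbf E[a_ib_i]=\mathbf E_\nu Z$ by Lemma 1. ∎

Together, the three lemmas give our main tool.

**Theorem 1.** *For any rectangles and any $\eta\in(0,1]$, there is a distribution $\nu$ with both marginals $\pi$ such that*

$$\mathbf E_\nu Z\le\sum_iw_i+C\eta^{1-\theta(t)}\sum_iw_i^{\theta(t)},\qquad \mathrm{KL}(\nu\|\kappa_t^m)\le \frac{C}{1-t}\cdot\frac{\ln(e/\eta)}{\sqrt\eta}\,\mathbf E_\nu Z,$$

*where $C$ depends only on $\sigma$.*

## 3 Theoretical Guarantees

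Theorem 1 compares a filter with the power $\lambda^{1+\rho}$. This may exceed $P_r(\lambda)$ by a subpolynomial factor, which could hide the loss we want to prove. We remove the discrepancy without computing $P_r$, by establishing some regularity properties.

**Lemma 4.** *Let $t\in(0,1)$ and $\lambda,\lambda'\in(0,1]$.*

*(a) $P_t(\lambda\lambda')\ge P_t(\lambda)P_t(\lambda')$ and $\lambda^2\le P_t(\lambda)\le\lambda^{1+\rho(t)}$.*

*(b) $P_t(\lambda')\le4P_t(\lambda)\big(\lambda'/\lambda+(\lambda'/\lambda)^2\big)$.*

*(c) For each $\zeta>0$ there is $c_\zeta>0$ with $P_r(\lambda)\ge c_\zeta\lambda^{1+\rho+\zeta}$.*

*(d) There are $c_0,C_0>0$, depending only on $\sigma$ and $\tau$, such that*

$$P_{r+s}(\lambda)\le e^{C_0s\ell}P_r(\lambda)\quad(0\le s<1-r),\qquad P_{r-s}(\lambda)\le C_0e^{-c_0s\ell}P_r(\lambda)\quad(0\le s\le r/2).$$

*Proof.* (a) For the first inequality, multiply functions on disjoint coordinates. For the others, use the constant function $\lambda$, and use Fact 1 with $f\le f^{\theta(t)}$.

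(b) Let $\mathbf Ef\le\lambda'$. If $\lambda'\ge\lambda$, consider the function $(\lambda/\lambda')f$. Otherwise take $n=\lfloor\lambda/\lambda'\rfloor$ disjoint blocks of coordinates, and put $g(x)=1-\prod_{j\le n}(1-f(x^j))$. Then $\mathbf Eg\le\lambda$ and $g(x)g(y)\ge1-\prod_j(1-f(x^j)f(y^j))$. Since $n\|f\|_t^2\le1$,

$$P_t(\lambda)\ge1-(1-\|f\|_t^2)^n\ge\frac n2\|f\|_t^2\ge\frac{\lambda}{4\lambda'}\|f\|_t^2 .$$

(c) Choose $\theta\in(\theta(r),1)$ with $2\theta\le1+\rho+\zeta$. Suppose that $P_r(\lambda)\le\lambda^{2\theta}$ for all $\lambda$. For $f\ge0$ on one bit, $f^{\otimes m}$ takes at most $m+1$ values $v$. The triangle inequality gives

$$\|f^\theta\|_r^m\le\sum_vv^\theta\,\pi(f^{\otimes m}=v)^\theta\le(m+1)(\mathbf Ef)^{m\theta}.$$

Letting $m\to\infty$ contradicts the sharpness in Fact 1. So $P_r(\lambda_0)>\lambda_0^{2\theta}$ for some $\lambda_0<1$. Rounding $\lambda$ down to a power of $\lambda_0$ and using (a) gives $P_r(\lambda)\ge(\lambda_0\lambda)^{2\theta}$.

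(d) The polynomial $t\mapsto\|f\|_t^2$ has nonnegative coefficients, so its logarithm is convex in $\ln t$. Write $r+s=r^{1-v}$, where $0\le v\le s/(r\ln(1/r))$. At $t=1$ the polynomial equals $\mathbf Ef^2\le\lambda$. Therefore

$$P_{r+s}(\lambda)\le P_r(\lambda)^{1-v}\lambda^v\le\lambda^{-v}P_r(\lambda).$$

For the second bound, write $r-s=r^{1-v}(r/2)^v$, where $s/r\le v\le1$. Then $P_{r-s}/P_r\le(P_{r/2}/P_r)^v$. Since $\rho(r/2)>\rho$, parts (a) and (c) give $P_{r/2}(\lambda)/P_r(\lambda)\le C\lambda^c$, and the claim follows. ∎

By the definition of overhead and by (b), a filter with overhead at most $\Lambda$ satisfies

$$\mathbf E\sum_i\Big(\frac{\mu_i}\lambda+\frac{\mu_i^2}{\lambda^2}\Big)\le\frac{2\Lambda}{P_r(\lambda)},\qquad \mathbf E\sum_iP_t(\mu_i)\le8\Lambda\frac{P_t(\lambda)}{P_r(\lambda)}. \tag{2}$$

**Lemma 5.** *Fix $\theta\in(\theta(r),1)$. For all $t\in[r,1)$ and all $f:\{0,1\}^m\to[0,1]$, we have $\|f^\theta\|_t^2\le C_\theta P_t(\mathbf Ef)$.*

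*Proof.* Let $L_j=\{f>2^{-j}\}$, so that $f^\theta\le\sum_{j\ge1}2^{-(j-1)\theta}1_{L_j}$. Since $2^{-j}\pi(L_j)\le\mathbf Ef$, Lemma 4(a) gives

$$\|1_{L_j}\|_t^2\le P_t(\mathbf Ef)/P_t(2^{-j}).$$

Pick $\theta'\in(\theta(r),\theta)$. By Lemma 4(c), $P_t(2^{-j})\ge P_r(2^{-j})\ge c\,2^{-2j\theta'}$. The triangle inequality now bounds $\|f^\theta\|_t$ by $\sqrt{P_t(\mathbf Ef)}$ times a convergent geometric series. ∎

**A distribution on close pairs.** Given an ordering of $[M]$, we *round* a set $x\subseteq[M]$ to size $d$ by deleting its first $|x|-d$ elements or adding its first $d-|x|$ non-elements. Put

$$\tilde r=r+\frac{1-r}{4\ell}.$$

Draw $(X,Y)\sim\kappa_{\tilde r}^M$ and round the two sets using independent uniform orderings. Call the resulting law $\mathcal D$. It is symmetric, and both of its marginals are $\mu$.

The rounded sets share at least $|X\cap Y|-\big||X|-d\big|-\big||Y|-d\big|$ elements, and $\mathbf E|X\cap Y|=\tau d+(1-\tau)d/(4\ell)$. Hoeffding's inequality gives

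$$\mathcal D(\text{the pair is not close})\le5e^{-cd/\ell^2}. \tag{3}$$

For a bucket $A_i$, let $f_i(x)$ be the probability that $x$ is rounded into $A_i$. Then $\mathbf E_\pi f_i=\mu_i$.

We next confirm that overhead is normalized correctly. The upper bound is the standard covering by random copies of one good bucket, as in [4].

**Theorem 2.** *Let $d\ge C\ell^2$. Every filter with miss probability at most $1/2$ has overhead at least $c$. For each $\delta\in[0,1/2]$, some filter has miss probability at most $\delta$ and overhead at most $C\min\{\ln(1/\delta),d\}$.*

*Proof.* Let $\Lambda$ be the overhead. By (3), (2) and Lemma 4(d),

$$\frac14\le\mathbf E\,\mathbf E_{\mathcal D}Z=\mathbf E\sum_i\|f_i\|_{\tilde r}^2\le8\Lambda\frac{P_{\tilde r}(\lambda)}{P_r(\lambda)}\le C\Lambda .$$

For the upper bound, choose $f$ on $m$ bits with $\mathbf Ef\le\lambda$ and $\|f\|_r^2\ge P_r(\lambda)/2$. To make a bucket, sample dimensions $j_1,\dots,j_m$ with replacement. Admit each $x\in\mathcal V$ independently with probability $f(x_{j_1},\dots,x_{j_m})$.

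Each node is admitted with probability $\mathbf Ef$. Two distinct nodes of similarity $\sigma+t(1-\sigma)$, where $|t|\le1$, are both admitted with probability $\sum_It^{|I|}\hat f(I)^2$. Thus the probability that both nodes of a pair are admitted is at most $\lambda^{1+\rho(|t|)}\le\lambda^2e^{C\ell|t|}$, and it is at least $P_r(\lambda)/2$ if they are close. Both statements also hold for equal nodes.

For two independent uniform nodes, Hoeffding's inequality gives $\Pr[|t|>s]\le2e^{-cds^2}$. Since $d\ge C\ell^2$, we get $\mathbf E\mu_i^2\le C\lambda^2$. Hence $\lceil2\ln(1/\delta)/P_r(\lambda)\rceil$ independent buckets have miss probability at most $\delta$ and overhead $O(\ln(1/\delta))$.

Finally, take $\delta=4^{-M}/2$ and condition on all close pairs being covered. This at most doubles $R$ and $W$. It gives miss probability zero with overhead $O(d)$. ∎

The next lemma restates Theorem 1 relative to the exact baseline. The idea is to sample almost all dimensions in advance and to run Algorithm 1 only on the rest. From now on, $\gamma=1/(1-\rho-\varepsilon)$.

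**Lemma 6.** *Let $\Lambda\ge1$ and $0<\xi\le1/4$. Consider a deterministic filter with $W\le1$ and overhead at most $\Lambda$. There is a distribution $\nu$ on $\mathcal V\times\mathcal V$, with both marginals $\mu$, such that*

$$\mathbf E_\nu Z\le W+\xi,\qquad\mathrm{KL}(\nu\|\mathcal D)\le C(\Lambda/\xi)^\gamma .$$

*Proof.* Put $Q=\Lambda/\xi\ge4$ and $u=C_1(\ln Q)/\ell$. By Lemma 4(d), we can choose $C_1\ge4/r$, depending only on $\sigma$ and $\tau$, so that

$$P_{r-ur/4}(\lambda)\le\frac{P_r(\lambda)}{16Q}\qquad\text{whenever }u\le1/2. \tag{4}$$

Next choose a constant $\zeta>0$, and then a constant $0<\Delta<\min\{r,1-r\}/2$, so small that $t=r-\Delta$ satisfies

$$\frac{1+\zeta}{1-\rho(t)}<\gamma,\qquad 2C_0C_1\Delta\le\zeta .$$

Let $\theta=\theta(t)>\theta(r)$. We claim that for every $\eta\in(0,1]$, some $\nu$ with marginals $\mu$ satisfies

$$\mathbf E_\nu Z\le W+\frac\xi2+C_2\eta^{1-\theta}\Lambda Q^\zeta,\qquad\mathrm{KL}(\nu\|\mathcal D)\le C_2\frac{\ln(e/\eta)}{\sqrt\eta}\,\mathbf E_\nu Z, \tag{5}$$

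where $C_2\ge1$ is a constant. Given the claim, take $\eta=(2C_2Q^{1+\zeta})^{-1/(1-\theta)}$. Then $\mathbf E_\nu Z\le W+\xi\le2$. Since $2-2\theta=1-\rho(t)$, the relative entropy is $O(Q^{(1+\zeta)/(1-\rho(t))}\ln Q)=O(Q^\gamma)$. It remains to prove (5).

*Case 1: $u\le1/2$.* Define $r_+$ by $(1-u)r_++ut=\tilde r$, and put $r_-=(1-u)r_+$. Then

$$0\le r_+-r\le\frac{1-r}{2\ell}+2u\Delta<1-r,\qquad r_-=\tilde r-ut\le r-\frac{ur}4 .$$

The last inequality uses $t\ge r/2$ and $u\ge4/(r\ell)$.

Make the following *advance choices*. Draw the two orderings. Form $J\subseteq[M]$ by including each dimension independently with probability $u$. Draw the coordinates of $(X,Y)$ outside $J$ from $\kappa_{r_+}$. Given these choices, the event that both rounded sets lie in $A_i$ is a rectangle in $\{0,1\}^J\times\{0,1\}^J$. Let $w_i$ be its measure under $\pi\times\pi$.

Fill in the coordinates in $J$ using Theorem 1 with correlation $t$, then round, and let $\nu$ be the resulting law. Its marginals are $\mu$. Filling in $J$ from $\kappa_t$ would instead produce exactly $\mathcal D$, because $(1-u)\kappa_{r_+}+u\kappa_t=\kappa_{\tilde r}$. By data processing, $\mathrm{KL}(\nu\|\mathcal D)$ is at most the average, over the advance choices, of the relative entropy in Theorem 1. This gives the second inequality of (5).

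For the first inequality, note that filling in $J$ independently for the two sets produces correlation $r_-$. Hence $\mathbf Ew_i=\|f_i\|_{r_-}^2\le P_{r_-}(\mu_i)$. By (2) and (4),

$$\mathbf E\sum_iw_i\le\frac{8\Lambda}{16Q}=\frac\xi2 .$$

Now fix $J$, and let $g_i$ be the average of $f_i$ over the coordinates in $J$. Jensen's inequality over the two orderings, followed by Lemma 5, gives

$$\mathbf E[w_i^\theta\mid J]\le\|g_i^\theta\|_{r_+}^2\le CP_{r_+}(\mu_i).$$

By (2) and Lemma 4(d),

$$\mathbf E\sum_iw_i^\theta\le C\Lambda e^{C_0(r_+-r)\ell}\le C\Lambda Q^{2C_0C_1\Delta}\le C\Lambda Q^\zeta .$$

Averaging the first bound of Theorem 1 completes this case.

*Case 2: $u>1/2$.* Here $1/\lambda\le Q^{2C_1}$. Choose only the orderings in advance, and apply Theorem 1 to all $M$ coordinates with correlation $\tilde r$. Since $1-\tilde r\ge(1-r)/2$, the second inequality of (5) follows as before.

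We have $\mathbf Ew_i=\mu_i^2$, so $\mathbf E\sum_iw_i=W$. Also $z^{1+\rho(\tilde r)}\le z+z^2$ for all $z\ge0$. Jensen's inequality and (2) give

$$\mathbf E\sum_iw_i^{\theta(\tilde r)}\le\sum_i\mu_i^{1+\rho(\tilde r)}\le\frac{2\Lambda\,\lambda^{1+\rho(\tilde r)}}{P_r(\lambda)}\le C\Lambda\lambda^{-\zeta/(2C_1)}\le C\Lambda Q^\zeta .$$

The third inequality uses $\rho(\tilde r)\ge\rho-C/\ell$ and Lemma 4(c). Finally, $\eta^{1-\theta(\tilde r)}\le\eta^{1-\theta}$, which proves (5). ∎

**Theorem 3.** *Let $d\ge C\ell^2$ and $\delta\in[0,1/2]$. Every filter with $W\le1/2$ and miss probability at most $\delta$ has overhead at least*

$$c\cdot\min\{\ln(1/\delta),\ d/\ell^2\}^{\,1-\rho-\varepsilon}.$$

*Proof.* Let $\Lambda$ be the larger of $1$ and the overhead. By Theorem 2, the overhead is at least $c\Lambda$, so it suffices to bound $\Lambda$ from below. By (3), the expected value of $\mathcal D(Z=0)$ is at most $\delta'=\delta+5e^{-cd/\ell^2}$.

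We fix an outcome of the filter for which

$$\sum_i\mu_i^2\le\frac23,\qquad\sum_i\mu_i\le20\Lambda R_\lambda,\qquad\sum_i\mu_i^2\le20\Lambda W_\lambda,\qquad\mathcal D(Z=0)\le20\delta' .$$

Such an outcome exists by Markov's inequality, since $\frac34+\frac3{20}<1$. Lemma 6 with $\xi=1/6$ gives a distribution $\nu$ with $\mathbf E_\nu Z\le5/6$ and $\mathrm{KL}(\nu\|\mathcal D)\le C\Lambda^\gamma$. Since $Z$ is a nonnegative integer, $\nu(Z=0)\ge1/6$.

Now (1) gives $\ln(1/(20\delta'))\le C\Lambda^\gamma$. Therefore $\min\{\ln(1/\delta),d/\ell^2\}\le C\Lambda^\gamma$. ∎

## 4 Extensions

### 4.1 Filters Without False Negatives

**Theorem 4.** *Let $C\ln^2N\le d\le N$. Every filter with miss probability zero satisfies*

$$NR+N^2W\ \ge\ c\,N^{1+\rho}\,(d/\ln^2N)^{1-\rho-\varepsilon}.$$

*Some filter with miss probability at most $N^{-3}$ satisfies $NR+N^2W\le N^{1+\rho+o(1)}$.*

*Proof.* Take $\lambda=1/N$, so that $NW_\lambda=R_\lambda$. A filter with overhead $\Lambda$ then has

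$$\Lambda NR_\lambda\le NR+N^2W\le2\Lambda NR_\lambda .$$

By Lemma 4, $N^\rho\le R_\lambda\le N^{\rho+o(1)}$. The upper bound now follows from Theorem 2. The lower bound follows from Theorem 3 when $W\le1/2$, and from $d\le N$ when $W>1/2$. ∎

These costs count whole nodes, so the factor involving $d$ does not come from the length of a node's description. For $\sigma=1/2$, this is the usual random instance of Hamming search. Ahle's construction [1] runs a separate filter on each of many blocks of coordinates. Theorem 4 shows that some polynomial factor of this kind is unavoidable.

### 4.2 Sharing Copies Between Repetitions

It is observed in [17] that a node needs to be sent to a processor only once, even if several of its buckets are there. One might try to amplify recall cheaply by placing the repetitions so that this happens often.

Theorem 3 covers this strategy as well. Let $A_i$ be the union of the buckets on processor $i$. Suppose that each of the $p$ processors accepts at most a fraction $\lambda\le(2p)^{-1/2}$ of $\mathcal V$, which is below the load of a hash-join. Then $W\le1/2$, and the overhead is at most $pP_r(\lambda)$. For large $d$ we obtain

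$$p\ \ge\ c\,\frac{(\ln 1/\delta)^{1-\rho-\varepsilon}}{P_r(\lambda)} .$$

For constant recall, $O(1/P_r(\lambda))$ buckets of expected density at most $\lambda$ suffice.

### 4.3 Finding a Matching in Several Rounds

Fix $\alpha\in(0,1]$, and let $\lambda=N^{-\alpha}$ and $d\ge C\ln^3N$. The input consists of $N/2$ independent pairs from $\mathcal D$. By (3) and Hoeffding's inequality, these are exactly the close pairs with probability at least $1-1/N$.

A *$q$-round peeling algorithm* draws $q$ filters, with any joint distribution that is independent of the input. In round $j$ it applies the $j$th filter to the remaining nodes. A pair is found, and is removed, at the end of the first round in which its two nodes share a bucket. The multi-round algorithm of [17] has this form, and it costs $O(\ln^{(q)}N)$ executions of its underlying filter.

Later filters may be tailored to the nodes that earlier ones tend to miss, so Theorem 3 cannot simply be applied round by round. Instead we use the fact that Lemma 6 preserves marginals. It implies that *most* nodes have a non-negligible chance of remaining.

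**Theorem 5.** *Suppose that a $q$-round peeling algorithm finds all pairs with probability at least $1/2$. Suppose that its expected communication is at most $\Lambda NR_\lambda$ and its expected work is at most $\Lambda N^2W_\lambda$, where $\Lambda\ge1$. If $\ln^{(q)}N\ge1$, then*

$$\Lambda\ \ge\ c^q\,(\ln^{(q)}N)^{1-\rho-\varepsilon}.$$

*In particular, $\Lambda=O(1)$ requires $q\ge(1-o(1))\log^*N$.*

*Proof.* Let $L=\ln^{(q)}N$. We may assume that $L$ exceeds a large constant, since otherwise the bound is trivial.

With probability at least $1/3$, the filters drawn have conditional success probability at least $1/4$. By Markov's inequality, we can fix such filters while increasing both cost bounds by a factor of $10$. The pairs now evolve independently.

Let $v_j(x)$ be the probability that a pair is still present at the start of round $j$, given that its first node is $x$. For a bucket $A$ of round $j$, put $\bar\mu(A)=\mathbf E_\mu[v_j1_A]$. This bucket has expected communication $N\bar\mu(A)$. Counting only nodes from different pairs, its expected work is at least $N^2\bar\mu(A)^2/4$. Summing over the buckets of all rounds gives

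$$\sum_A\bar\mu(A)\le10\Lambda R_\lambda,\qquad\sum_A\bar\mu(A)^2\le40\Lambda W_\lambda. \tag{6}$$

Put $\xi=5^{-q-2}$ and $K=C_3\xi^{-1}(\Lambda/\xi)^\gamma$, for a large constant $C_3$. Define a decreasing sequence $\delta_j$ and sets $B_j$ by

$$\delta_1=1,\qquad\delta_{j+1}=\exp(-K\delta_j^{-2\gamma}),\qquad B_j=\{x:\ v_i(x)<\delta_i\text{ for some }i\le j\}.$$

Let $b=\alpha(1-\rho)/8$. It suffices to prove $4\gamma K>bL$, since this rearranges to the stated bound. Suppose instead that $4\gamma K\le bL$.

*The sequence stays large.* Let $z_j=4\gamma\ln(1/\delta_j)$. Then $z_2=4\gamma K\le bL$. For $j\ge2$,

$$z_{j+1}=z_2e^{z_j/2}\le z_je^{z_j/2}\le e^{z_j}.$$

Since $L$ is large, $e^{bz}\le be^z$ for all $z\ge L$. Induction gives $z_{q+1}\le b\ln N$, and so $\delta_{q+1}\ge N^{-b}$. Lemma 4(c) gives $W_\lambda\le CN^{-4b}$, and we have $\Lambda/\xi\le K\le\ln N$. Since $N$ is large, it follows that

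$$40\Lambda W_\lambda\le\xi\delta_j^2\qquad\text{for all }j\le q. \tag{7}$$

*The sets $B_j$ stay small.* Fix $j\le q$. Form a single filter from the buckets of rounds $1,\dots,j$, removing $B_j$ from each. Every such bucket satisfies $\mu(A\setminus B_j)\le\bar\mu(A)/\delta_j$. By (6) and (7), this filter has overhead at most $40\Lambda/\delta_j^2$ and $W\le\xi$. Lemma 6 gives a distribution $\nu$ with

$$\mathbf E_\nu Z\le2\xi,\qquad\mathrm{KL}(\nu\|\mathcal D)\le D_j:=C\Big(\frac{40\Lambda}{\xi\delta_j^2}\Big)^\gamma .$$

A pair with $Z=0$ and with both nodes outside $B_j$ is not found in the first $j$ rounds. Under $\nu$, a pair is therefore found in those rounds with probability at most $2\xi+2\mu(B_j)$.

Let $\nu_x$ and $\mathcal D_x$ be the laws of the second node given that the first is $x$. The first marginals agree, so $\mathrm{KL}(\nu\|\mathcal D)=\mathbf E_{x\sim\mu}\mathrm{KL}(\nu_x\|\mathcal D_x)$. By Markov's inequality, all $x$ outside a set of measure $5\xi+4\mu(B_j)$ have two properties:

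- Under $\nu_x$, the pair remains after round $j$ with probability at least $1/2$.
- $\mathrm{KL}(\nu_x\|\mathcal D_x)\le D_j/\xi$.

For these $x$, inequality (1) and the choice of $C_3$ give

$$\ln\frac1{v_{j+1}(x)}\le\frac{2D_j}\xi+2\ln2\le K\delta_j^{-2\gamma}.$$

That is, $v_{j+1}(x)\ge\delta_{j+1}$. Hence $\mu(B_{j+1})\le5\mu(B_j)+5\xi$. Since $B_1$ is empty, $\mu(B_{q+1})\le1/2$.

Each pair thus remains after round $q$ with probability at least $\delta_{q+1}/2\ge N^{-b}/2$. The probability of finding all pairs is at most $(1-N^{-b}/2)^{N/2}<1/4$, a contradiction. ∎

## 5 Conclusion

In high dimension, high recall has a multiplicative price, however the buckets of a filter are designed. The logarithm in one-round LSF-Join, the iterated logarithm in its multi-round version, and the dimension factor in filters without false negatives are each necessary up to a power. That power approaches one for sparse sets.

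Three questions remain open. The first is whether $1-\rho$ can be replaced by $1$ at every density. The second is what happens for set sizes between $\ell$ and $\ell^2$, where neither the algebraic construction nor our lower bound applies. The third is whether filters that depend on the input pay the same price.
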